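# A Short Termination Proof for a Safeguarded Partition Algorithm Based on Cone Decomposition and Decomposition Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porembski (2004) stated that his successive partition algorithm for minimizing a concave function over a polytope finds an $\varepsilon$-global optimal solution in finitely many iterations. We show that this is false as printed, and we give a short, self-contained proof of a corrected statement. It keeps the original assumptions (bounded level sets, $\varepsilon>0$, balanced subdivisions of both kinds) and adds two safeguards. First, no direction of subdivision is passed over more than a fixed number of times in a row. Second, the solution of the bounding problem updates the incumbent whenever it is better. Examples show that neither safeguard can be omitted. The proof uses Cramer's rule to turn the partition process into the subdivision of a box and a simplex.

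**Key words.** concave minimization, cone decomposition, decomposition cut, finite termination, successive partition.

## 1. Introduction

We study a successive partition method for minimizing a concave function over a polytope. The oldest methods of this type are the conical algorithms, which go back to Tuy (1964). They split the feasible region into cones with a common apex and discard a cone when a concavity cut shows that it offers no significant improvement. Convergence under exhaustive subdivision is treated by Thoai and Tuy (1980) and Horst and Tuy (1996). For $\omega$-subdivisions see Jaumard and Meyer (1998), Locatelli (1999), and Kuno and Ishihama (2015).

Porembski (1999) replaced the single cone by $2^t$ cones of dimension $n-t$ and obtained decomposition cuts from them. Porembski (2004) built the partition algorithm PARTI on these cuts. Below, numbers preceded by P refer to the latter paper. Its main result, Theorem P5.1, asserts that PARTI stops with an $\varepsilon$-global optimal solution if its subdivisions are balanced and its two kinds of subdivision keep alternating. The argument uses a combinatorial analysis of pseudovertices, results from the earlier paper, and Theorem P4.4, which is stated without proof. We know of no other proof and of no erratum.

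Theorem P5.1 cannot be proved as it stands, because Example 6.1 refutes both it and Theorem P4.4. In this paper we prove its conclusion under the original hypotheses and two safeguards, called (B1) and (B2) below. Neither can be omitted. The proof uses no result of the two papers. One application of Cramer's rule replaces the combinatorial analysis and also yields the validity of the cuts. A contraction estimate and one inequality for the cut then give termination.

The outline, in which an infinite sequence of nested sets shrinks to a ray, is that of Thoai and Tuy (1980) and Porembski (2004). Lemma 3.1 is an instance of a vertex principle known from interval linear systems (cf. Rohn, 1989). The contraction estimate is of the type used for products of stochastic matrices (cf. Hajnal, 1958). Other plausible subdivision rules that fail to be exhaustive were exhibited by Dickinson (2014).

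Section 2 fixes the setting. Section 3 treats cone decomposition and the cuts, and Section 4 treats the subdivisions. The main theorem is proved in Section 5. Section 6 contains the counterexamples, and Section 7 some closing remarks.

## 2. Basic Operations

The problem is

$$\min\{f(x)\mid x\in P\},\tag{1}$$

where $P\subset\mathbb R^n$ is a full-dimensional polytope, $f:\mathbb R^n\to\mathbb R$ is concave and hence continuous, and all level sets $L(\gamma)=\{x\mid f(x)\ge\gamma\}$ are bounded. A *star optimum* is a vertex of $P$ with no better adjacent vertex. The algorithm keeps a star optimum $\hat x$ as its incumbent. For a fixed $\varepsilon>0$ we write
$$\hat f=f(\hat x),\qquad \gamma=\hat f-\varepsilon .$$
The incumbent is *$\varepsilon$-global optimal* if $f\ge\gamma$ on $P$.

On a ray that starts at a point with $f>\gamma$, the function $f$ takes the value $\gamma$ at exactly one point, the *extension point*. By concavity $f>\gamma$ before this point and $f<\gamma$ after it. The extension point therefore depends continuously on the origin and direction of the ray.

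The *slack* of a constraint $a^{\mathsf T}x\le\beta$ is the affine function $\beta-a^{\mathsf T}x$. We describe all operations of PARTI in terms of slacks.

## 3. Cone Decomposition and Decomposition Cuts

### 3.1. PSEUDOVERTICES AND CONES

Let $m+t=n$. Consider affine functions $s=(s_1,\dots,s_m)$ and $t$ pairs of affine functions $(g_k^0,g_k^1)$ on $\mathbb R^n$. For $\theta\in[0,1]^t$ put
$$h_k(\theta_k)=(1-\theta_k)g_k^0-\theta_kg_k^1,$$
and let $D(\theta)$ be the determinant whose rows are the gradients of $s_1,\dots,s_m,h_1(\theta_1),\dots,h_t(\theta_t)$. We call the system *regular* if $D(\sigma)$ has the same nonzero sign for all $\sigma\in\{0,1\}^t$.

LEMMA 3.1. *For a regular system, $D$ has no zero on $[0,1]^t$. Hence for $q\in\mathbb R^m$ the equations*
$$s(x)=q,\qquad h_k(\theta_k)(x)=0\quad(k=1,\dots,t)$$
*have a unique solution $X(\theta,q)$, which is continuous in $(\theta,q)$ and affine in $q$. Both $D(\theta)$ and $D(\theta)X(\theta,q)$ are affine in each $\theta_k$, and*
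$$X(\theta,q)\in\operatorname{conv}\{X(\sigma,q)\mid\sigma\in\{0,1\}^t\}.$$

*Proof.* The parameter $\theta_k$ enters only one equation, and it does so affinely. Thus $D$ and the numerators in Cramer's rule are affine in each $\theta_k$. Any such function is the average of its values at the points $\sigma$, with the weights $\pi_\sigma=\prod_k\theta_k^{\sigma_k}(1-\theta_k)^{1-\sigma_k}$. Therefore $D(\theta)=\sum_\sigma\pi_\sigma D(\sigma)\ne0$ and
$$X(\theta,q)=\sum_\sigma\frac{\pi_\sigma D(\sigma)}{D(\theta)}\,X(\sigma,q).$$
The coefficients are nonnegative and sum to one. □

DEFINITION 3.1. A *frame* of a polytope $Q\subseteq P$ is a regular system whose functions are nonnegative on $Q$ and whose *pseudovertices* $x_\sigma=X(\sigma,0)$ satisfy $f(x_\sigma)>\gamma$.

1. The set of pseudovertices is denoted by $S$. Two of them are *neighbors across pair $k$* if their indices differ only in $\sigma_k$.
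2. The *cones* of the frame are the sets $X(\sigma,\mathbb R^m_+)$. The $j$th *edge* of such a cone is $X(\sigma,\mathbb R_+e_j)$, and its extension point is $z_{\sigma j}$.

In Porembski's terminology $S$ is the N-set. The $s_j$ are the slacks of the constraints shared by all cones, and each pair consists of the slacks of a base and a mirror constraint. A frame remains a frame when $\gamma$ decreases.

For $x\in Q$ we have $h_k(0)(x)\ge0\ge h_k(1)(x)$ for every $k$. Hence

$$x=X(\theta,s(x))\quad\text{for some }\theta\in[0,1]^t,\qquad s(x)\ge0.\tag{2}$$

The vector $u_{\sigma j}=X(\sigma,e_j)-x_\sigma$ is the $j$th column of the inverse of the matrix defining $D(\sigma)$. Consequently,

$$\text{replacing }s_j\text{ by an affine function }\varphi\text{ multiplies }D(\sigma)\text{ by }\nabla\varphi^{\mathsf T}u_{\sigma j}.\tag{3}$$

### 3.2. CONE DECOMPOSITION

The initial frame of $P$ has $t=0$. It consists of the slacks of $n$ linearly independent constraints binding at the first incumbent $x_0$.

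A *decomposition step* chooses an index $j$ and the slack $g$ of a constraint valid on $Q$. For every $\sigma$, the hyperplane $g=0$ must meet the line through the $j$th edge in a single point $x'_\sigma$, with
$$f(x'_\sigma)>\gamma,\qquad s_j(x'_\sigma)\,g(x_\sigma)>0.$$
These are conditions 1 and 2 of Porembski's procedure CDP, whose other conditions we do not need. The step removes $s_j$ from $s$ and makes $(s_j,g)$ the pair number $t+1$.

The result is a frame, with the pseudovertices $x_\sigma$ and $x'_\sigma$. Indeed, $x'_\sigma=x_\sigma+s_j(x'_\sigma)u_{\sigma j}$, so the factor in (3) for $\varphi=-g$ is $g(x_\sigma)/s_j(x'_\sigma)>0$. Reordering the rows affects all determinants alike.

### 3.3. DECOMPOSITION CUTS

If $m=0$, then (2) and Lemma 3.1 give $Q\subseteq\operatorname{conv}S$, so $f>\gamma$ on $Q$. Now let $m\ge1$, and fix a constant $\rho\in(0,1]$. A *decomposition cut* is an affine function $c$ that solves

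$$\begin{aligned}
\text{minimize}\quad&J(c)=\operatorname*{avg}_{\sigma,j}\frac{c(x_\sigma)-c(z_{\sigma j})}{\|z_{\sigma j}-x_\sigma\|}\\
\text{subject to}\quad&\operatorname*{avg}_\sigma c(x_\sigma)=1,\qquad c(x_\sigma)\ge\rho,\qquad c(z_{\sigma j})\le0\quad\text{for all }\sigma,j,
\end{aligned}\tag{4}$$

where avg is the arithmetic mean. This is the linear program (P12), written for the affine function that is positive on the side to be cut off. It has a solution, because $1-(s_1+\dots+s_m)/\tau$ is feasible for small $\tau>0$ and $J$ is positive on the feasible set.

Let $y_{\sigma j}$ be the zero of $c$ on the segment $[x_\sigma,z_{\sigma j}]$.

LEMMA 3.2. *For every $x\in Q$ there are $p\in\operatorname{conv}S$ and $y\in\operatorname{conv}\{y_{\sigma j}\}$ such that $x\in[p,y]$ if $c(x)\ge0$, and $y\in[p,x]$ if $c(x)\le0$. In particular, $c(x)\ge0$ implies $f(x)\ge\gamma$.*

*Proof.* Take $\theta$ from (2) and put $p=X(\theta,0)\in\operatorname{conv}S$.

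Fix $j$. Since $c$ strictly decreases along all edges, (3) shows that the system stays regular when $s_j$ is replaced by $c$. Apply Lemma 3.1 to this system with $q=0$. It gives a point $y_j\in\operatorname{conv}\{y_{\sigma j}\mid\sigma\in\{0,1\}^t\}$ at which all $h_k(\theta_k)$ and all $s_i$ with $i\ne j$ vanish. Since $s_j(y_{\sigma j})>0$ for all $\sigma$, we have $s_j(y_j)>0$.

Thus $y_1-p,\dots,y_m-p$ span the edges of the cone $X(\theta,\mathbb R^m_+)$, which contains $x$. So $x=p+\alpha(y-p)$ with $\alpha\ge0$ and $y\in\operatorname{conv}\{y_1,\dots,y_m\}$. The first assertion follows from $c(x)=(1-\alpha)c(p)$ and $c(p)>0$. The second follows because $p$ and $y$ lie in the convex set $L(\gamma)$. □

## 4. Subdivision Methods

### 4.1. BASIC STRATEGIES

A polytope $Q$ with a frame is split into the two *children* $Q\cap\{\varphi\ge0\}$ and $Q\cap\{\varphi\le0\}$. There are two ways to choose $\varphi$.

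*Subdivision between the cones.* Choose $k$ and $\mu\in(0,1)$, and put $\varphi=h_k(\mu)$. The $k$th pair becomes $(\varphi,g_k^1)$ in the first child and $(g_k^0,-\varphi)$ in the second. This restricts $\theta_k$ to $[\mu,1]$ or to $[0,\mu]$. By Lemma 3.1 both systems are frames, with pseudovertices in $\operatorname{conv}S$.

*Subdivision within the cones.* Choose $i\ne j$ and $\kappa\in(0,1)$, and put $\varphi=\kappa s_i-(1-\kappa)s_j$. Replace $s_i$ by $\varphi$ in the first child and $s_j$ by $-\varphi$ in the second. This keeps the pseudovertices and multiplies $D$ by a positive constant, so both systems are frames. In each cone one of the edges $i,j$ is replaced by a ray between them, which inherits its number.

A *filter* is a sequence of polytopes, each a child of the preceding one. Along a filter $t$ never decreases, so it is eventually constant. The hypotheses of Theorem P5.1 are as follows.

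**(A1)** There is a fixed $\delta\in(0,\frac12]$ such that each hyperplane $\varphi=0$ divides a certain segment in a ratio $\lambda:(1-\lambda)$ with $\delta\le\lambda\le1-\delta$. For a subdivision between the cones, the segment joins two neighbors across pair $k$. For a subdivision within the cones, it is $[z_{\sigma i},z_{\sigma j}]$ for some $\sigma$.

**(A2)** Both kinds of subdivision occur infinitely often along every infinite filter.

Condition (A1) is the geometric meaning of (P19) and (P32). If the two neighbors coincide, which Porembski's N-sets exclude, we take $\mu=\frac12$. In (A2) we exempt a kind that is unavailable for the final value of $t$, namely the first kind if $t=0$ and the second if $m=1$.

Porembski selects $k$ by the most distant neighbors (rule (P18)), and $\{i,j\}$ by the most distant extension points of one cone (rule (P31)). Either rule can ignore a candidate forever. The first safeguard prevents this.

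**(B1)** There is an $N$ such that the following holds along every filter while $t$ is constant. Any $N$ consecutive subdivisions between the cones use every $k$, and any $N$ consecutive subdivisions within the cones use every $\{i,j\}$.

To meet (B1), fix any $M$ and let every $M$th subdivision of each kind along a filter take its indices from a cyclic list. All other subdivisions may follow (P18) and (P31).

### 4.2. SHRINKING OF THE CONES

Let $Q_0\supseteq Q_1\supseteq\cdots$ be an infinite filter along which $\gamma$, $t$ and $m\ge1$ are constant. From now on $s$, $h_k$, $D$ and $X$ refer to the frame of $Q_0$. Put $\Delta=\{v\in\mathbb R^m_+\mid\sum_iv^{(i)}=1\}$, where $v^{(i)}$ are the coordinates of $v$.

By induction, the frame of $Q_\ell$ is described by a box $B_\ell=\prod_k[a_k,b_k]\subseteq[0,1]^t$ and vectors $v_1,\dots,v_m\in\Delta$. Its pairs are $(h_k(a_k),-h_k(b_k))$. As $\theta$ runs through the vertices of $B_\ell$, its pseudovertices are $X(\theta,0)$ and its edges are $X(\theta,\mathbb R_+v_j)$. In these coordinates each subdivision has a parameter $\mu\in(0,1)$ and acts as follows:

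- A subdivision between the cones replaces $a_k$ or $b_k$ by $(1-\mu)a_k+\mu b_k$.
- A subdivision within the cones replaces $v_i$ or $v_j$ by $(1-\mu)v_i+\mu v_j$.

Write the extension point of the ray $X(\theta,\mathbb R_+v)$ as $X(\theta,\tau(\theta,v)v)$. By Section 2 and Lemma 3.1, $\tau$ is positive and continuous on the compact set $[0,1]^t\times\Delta$.

THEOREM 4.1. *Under* (A1), (A2) *and* (B1), *the boxes $B_\ell$ shrink to a point $\bar\theta$, and $v_1,\dots,v_m$ converge to a common limit $\bar v$.*

*Proof.* We first bound $\mu$. For a subdivision between the cones, let $X(\theta^0,0)$ and $X(\theta^1,0)$ be the neighbors in (A1). By Lemma 3.1 the hyperplane meets their segment at the convex combination with weights proportional to $(1-\mu)D(\theta^0)$ and $\mu D(\theta^1)$. For a subdivision within the cones, the value of $s$ at the dividing point in (A1) is
$$(1-\lambda)\tau(\theta,v_i)v_i+\lambda\tau(\theta,v_j)v_j,$$
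and this is a multiple of the new vector. In both cases $\mu/(1-\mu)$ equals $\lambda/(1-\lambda)$ times a quotient of two values of $|D|$ or of $\tau$. These functions are positive and continuous on compact sets. Hence $\eta\le\mu\le1-\eta$ for some $\eta>0$ independent of $\ell$.

Each interval $[a_k,b_k]$ is split infinitely often, and each split multiplies its length by at most $1-\eta$. So the boxes shrink to a point.

For the vectors we may assume $m\ge2$. Fix a coordinate, and let $w_1,\dots,w_m$ be its values on $v_1,\dots,v_m$. Consider $N$ consecutive subdivisions within the cones. Let $[\alpha,\beta]$ be the smallest interval containing the $w_i$ at the start. They remain in this interval. For $i\ne j$ put
$$\Phi=(w_i-\alpha)+(\beta-w_j).$$
Just after a step that uses $\{i,j\}$ we have $|w_i-w_j|\le(1-\eta)(\beta-\alpha)$, so $\Phi\ge\eta(\beta-\alpha)$. Every further step leaves each of the two nonnegative terms of $\Phi$ at least $\eta$ times as large as it was. At the end, therefore, $\Phi\ge\eta^N(\beta-\alpha)$, that is,
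$$w_j-w_i\le(1-\eta^N)(\beta-\alpha).$$
The nested intervals spanned by the $w_i$ thus shrink to a point. □

## 5. Partition Algorithm

In our notation Porembski's algorithm reads as follows.

**Successive Partition Algorithm (PARTI)**

Compute a star optimum $\hat x=x_0$, and start a list containing $P$ with its initial frame. While the list is nonempty, remove any $Q$ from it and perform these steps.

*Step 1.* Apply decomposition steps, if wanted and possible. If an edge of the new cones contains a point of $Q$ with $f<\hat f$, replace $\hat x$ by a better star optimum.

*Step 2.* If $m=0$, discard $Q$. Otherwise compute a decomposition cut $c$, and discard $Q$ if $c>0$ on $Q$.

*Step 3.* If $Q$ was not discarded, let $x_\omega$ minimize $c$ on $Q$. If $f(x_\omega)\le\hat f-\varepsilon$, replace $\hat x$ by a star optimum at least as good as $x_\omega$. Subdivide $Q$ and put both children on the list.

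The second safeguard is the update rule customary in conical algorithms.

**(B2)** The test $f(x_\omega)\le\hat f-\varepsilon$ in Step 3 is replaced by $f(x_\omega)<\hat f$.

THEOREM 5.1. *Let $\varepsilon>0$, and let* PARTI *satisfy* (A1), (A2), (B1) *and* (B2). *Then it stops after finitely many iterations with an $\varepsilon$-global optimal solution of* (1). *This holds for every order of processing the list, every schedule of decomposition steps, and every choice of optimal solutions of the linear programs.*

*Proof.* The listed and the discarded polytopes always cover $P$. By Section 3.3 we have $f\ge\gamma$ on each discarded polytope, and $\gamma$ never increases. So $\hat x$ is $\varepsilon$-global optimal if the algorithm stops.

Suppose that it does not stop. By König's lemma there is an infinite filter. The incumbent changes only finitely often, since $P$ has finitely many vertices. After dropping an initial part of the filter, we may assume that the incumbent no longer changes and that we are in the situation of Section 4.2.

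By Theorem 4.1 all pseudovertices converge to $\bar x=X(\bar\theta,0)$. All extension points converge to $\bar z=X(\bar\theta,\tau(\bar\theta,\bar v)\bar v)\ne\bar x$, and $f(\bar z)=\gamma$.

For the frame of $Q_\ell$, let $r_-$ and $r_+$ be the least and greatest of the lengths $\|z_{\sigma j}-x_\sigma\|$. Let $\tau_-$ and $\tau_+$ be the least and greatest of the corresponding numbers $\tau(\theta,v_j)$. Then $r_+/r_-\to1$ and $\tau_+/\tau_-\to1$. The function
$$c_0=1-(s_1+\dots+s_m)/\tau_-$$
equals $1$ at the pseudovertices and $1-\tau(\theta,v_j)/\tau_-\le0$ at the extension points. It is therefore feasible in (4), and the cut $c$ satisfies
$$\frac{1+\operatorname{avg}_{\sigma,j}|c(z_{\sigma j})|}{r_+}\le J(c)\le J(c_0)\le\frac{\tau_+}{\tau_-\,r_-}.$$
Hence $c(z_{\sigma j})\to0$ for all $\sigma,j$. Since $c(x_\sigma)\ge\rho$, we obtain
$$\|y_{\sigma j}-z_{\sigma j}\|\le r_+|c(z_{\sigma j})|/\rho\to0.$$
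Thus all $y_{\sigma j}$ converge to $\bar z$.

As $Q_\ell$ is not discarded, $c(x_\omega)\le0$. Lemma 3.2 gives points $p$ and $y$ with $y\in[p,x_\omega]$, where $p\to\bar x$ and $y\to\bar z$. By concavity,
$$\min\{f(p),f(x_\omega)\}\le f(y)\to\gamma.$$
Now $f(p)\to f(\bar x)>\gamma$, because $\bar x$ lies in the convex hull of the pseudovertices of $Q_0$. It follows that

$$\limsup_{\ell\to\infty}f(x_\omega)\le\gamma<\hat f.\tag{5}$$

By (B2) the incumbent changes again, a contradiction. □

The proof also shows how the unmodified algorithm can fail.

COROLLARY 5.1. *Let $\varepsilon>0$, and let the original* PARTI *satisfy* (A1) *and* (A2). *If it stops, its output is $\varepsilon$-global optimal. Otherwise it generates an infinite filter along which either* (B1) *fails for every $N$, or $f(x_\omega)$ converges to the final value of $\hat f-\varepsilon$.*

*Proof.* The first assertion used neither safeguard, and (5) did not use (B2). After the last update the original test gives $f(x_\omega)>\gamma$. □

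## 6. Counterexamples

We write $x=(\xi_1,\dots,\xi_n)$. In each example decomposition is applied only in the first iteration, and the child described is always processed next. Note that a polytope is not discarded if it contains the midpoint of two of its extension points, since $c\le0$ there.

EXAMPLE 6.1 (rule (P31) fails). Let $n=4$, $\varepsilon=\frac12$ and
$$f(x)=-\max\{|\xi_1|,\ |\xi_2|,\ \tfrac14|\xi_3-2|,\ |\xi_4-\tfrac12|\}.$$
Put $a=(-1,0,1)$, $b=(1,0,1)$, $K=\operatorname{cone}(a,b,(0,1,6))$ and $P=(K\times\mathbb R)\cap L(-\frac12)$, omitting the redundant constraint $\xi_3\ge0$. The nondegenerate vertex $x_0=0$ is a global minimizer. So the incumbent never changes, with or without (B2), and $\gamma=-1$.

Decompose once, with the pair $(\xi_4,1-\xi_4)$. Then $t=1$ and $m=3$. Alternate the two kinds of subdivision, following (P18) and (P31) with $\delta=\frac12$. Subdivisions between the cones just halve the range of $\xi_4$, and we keep either half.

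Suppose that the extension points of the cone in the hyperplane $\xi_4=w$ are $(a,w)$, $(b,w)$ and $(q,w)$, where
$$q=(q_1,q_2,6),\qquad|q_1|\le1,\qquad0<q_2\le1.$$
This holds initially. We have $\|a-b\|=2$, while $q$ has distance at least $5$ from both $a$ and $b$. So (P31) selects $q$ and a point $e\in\{a,b\}$ farthest from $q$, for which $|q_1+e_1|\le1$. In the child that retains $a$ and $b$, the point $q$ is replaced by $\frac67(q+e)$, which has the same form.

Every polytope of this filter contains the midpoint $(0,0,1,w)$ of $(a,w)$ and $(b,w)$. Hence PARTI never stops, although all hypotheses of Theorem P5.1 hold. The cones do not shrink to rays, contrary to Theorem P4.4. □

EXAMPLE 6.2 (rule (P18) fails). Let $n=3$, $\varepsilon=1$, $f(x)=-\|x-(4,4,4)\|_\infty$ and
$$P=\{x\ge0\mid\xi_1+\xi_2\le1+2\xi_3,\ \xi_2\le\tfrac32,\ \xi_1\le8,\ \xi_3\le8\}.$$
Again $x_0=0$ is a global minimizer, and $L(\gamma)=[-1,9]^3$. Decompose with the pair $(\xi_1,1+2\xi_3-\xi_1-\xi_2)$ and then with $(\xi_2,\frac32-\xi_2)$.

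Consider $Q=P\cap\{a\le\xi_2\le b\}$ with $a<1<b$. Its pseudovertices are $(0,w,0)$ and $(1-w,w,0)$ for $w\in\{a,b\}$. Neighbors across the first pair have distance $|1-w|<b-a$, and neighbors across the second have distance at least $b-a$. So (P18) always selects the second pair.

Halve $[a,b]$ and keep the half containing $1$. The number $1$ is never an endpoint, since all endpoints are dyadic multiples of $\frac32$. The extension points $(0,a,9)$ and $(9,a,4+\frac a2)$ have their midpoint in $Q$, so the filter is infinite. □

EXAMPLE 6.3 ((B2) is needed). Let $n=3$, $\varepsilon=\frac14$, $\rho\le\frac12$ and
$$f(x)=\min\{0,\ \tfrac{39}4-\xi_3-|\xi_1-\xi_2|,\ 20-\|x\|\}.$$
Let $P$ have the vertices
$$x_0=(-1,-1,0),\quad(-\tfrac34,-1,0),\quad(-1,-\tfrac34,0),\quad x'=(-1,-1,\tfrac{39}4),\quad x^*=(0,0,10).$$
We have $f=0$ at the first four and $f(x^*)=-\frac14$. The vertex $x_0$ is not adjacent to $x^*$, so it is a star optimum. Moreover, $x^*$ is the only point of $P$ with $f\le\gamma=-\frac14$.

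Add the redundant constraints $\xi_k\le1$ and decompose with the pairs $(1+\xi_k,1-\xi_k)$, $k=1,2$. The edges are then the vertical rays over the corners of a rectangle $[a_1,b_1]\times[a_2,b_2]$. Their extension points have height $\psi=10-|\xi_1-\xi_2|$.

For $\ell=1,2,\dots$ split the range of $\xi_1$ ($\ell$ odd) or $\xi_2$ ($\ell$ even), first at $-2^{-\ell}$ and then at $2^{-\ell}$, always keeping the origin. Then (A1) holds with $\delta=\frac14$, (B1) holds with $N=3$, and $a_k<0<b_k\le4|a_k|$.

Step 1 never finds an improvement. Apart from the origin, the projection of $P$ to the $(\xi_1,\xi_2)$-plane has negative coordinates with ratio in $[\frac34,\frac43]$. Every corner other than $(-1,-1)$ has a positive coordinate or coordinate ratio $2$ or $\frac12$. Over $(-1,-1)$ we have $f=0$ on $P$.

A feasible point of (4) is a positive multiple of $\Lambda(\xi_1,\xi_2)-\xi_3$, where $\Lambda$ is affine and $\Lambda\le\psi$ at the corners. Its objective value is the reciprocal of $\Lambda$ at the center. Choose $\Lambda=\psi$ at the three corners other than $(a_1,a_2)$. Then
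$$6\le\Lambda(a_1,a_2)=10+a_1+a_2-2\min\{b_1,b_2\}\le\psi(a_1,a_2),$$
so this choice is feasible. It is optimal, because $\Lambda=\psi$ at two opposite corners.

If $b_1\le b_2$, then
$$\partial_1\Lambda+\partial_2\Lambda=\frac{2(b_1-a_2)}{b_2-a_2}\ge\frac25,$$
and the other case is symmetric. Thus $c$ strictly decreases from $x^*$ in the direction $x'-x^*=(-1,-1,-\frac14)$. Also $c(x^*)\le0$, since $\Lambda(0,0)\le10$. So the polytope is not discarded, $x_\omega\ne x^*$, and $f(x_\omega)>\gamma$. The original test never succeeds, and the filter is infinite. □

The last two examples have $m=1$, but they extend to $m=2$, where both kinds of subdivision can alternate. Substitute $\xi_3=\xi_3'+\xi_3''$, replace $\xi_3\ge0$ by $\xi_3',\xi_3''\ge0$, and replace $f$ by $\min\{f,\,30-|\xi_3'-\xi_3''|\}$. Subdivisions within the cones then only restrict the ratio $\xi_3':\xi_3''$. The cut in Example 6.3 remains optimal, since the bound at the center applies to each of the two edge directions separately.

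## 7. Concluding Remarks

Theorem P5.1 is false as printed, and its conclusion holds once (B1) and (B2) are added. The examples show that neither half of (B1), nor (B2), can simply be dropped. Condition (B1) enters the proof only through Theorem 4.1, so any other rule that shrinks the box and the simplex of Section 4.2 to points can take its place. We make no claim about the case $\varepsilon=0$.
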